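\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\SW{{\rm SW}}
\def\Reg{\mathcal{R}}

\title{Online Learning with Wasserstein Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online aggregation of forecasts that are probability distributions on a
multidimensional domain and are scored by the transport cost $W_p^p$, $p>1$, or by its sliced
version. Mixability of transport costs is known on the real line and has remained open in higher
dimensions. We settle this question. In every dimension $d\ge2$ neither loss is mixable, but both
are exponentially concave once the outcomes have bounded density, whatever the experts predict.
For $N$ experts, $T$ rounds and outcomes with density at most $M$, the minimax regret under
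$W_p^p$ has order $\min\{T,\sqrt{T\ln N},M\ln N\}$. For the sliced loss and $d\ge3$, the factor
$M$ is replaced by $M^{1/d}$. A single algorithm attains these rates without knowing $M$ or $T$.
The time-independent bound for $W_p^p$ also holds for any norm and on compact manifolds of
nonnegative Ricci curvature.
\end{abstract}

\section{Introduction}

In many forecasting problems the quantity to be predicted is itself a distribution of mass, such
as rainfall over a region or demand over a city. A forecast that misplaces the mass slightly should
then be penalized less than one that puts it far away. The usual loss with this property is the
optimal transport cost
$$
W_p^p(\mu,\nu)=\min_\pi\int |x-y|^p\,d\pi(x,y),
$$
where $\mu$ is the forecast, $\nu$ is the outcome, and $\pi$ ranges over their couplings. A cheaper
alternative is the sliced cost $\SW_p^p$, which averages $W_p^p$ over one-dimensional projections.

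We treat these losses in the framework of prediction with expert advice
(\citealt{Vovk98},~\citealt{CBL06}). A learner merges the forecasts of $N$ experts during $T$
rounds, and its regret is the amount by which its total loss exceeds that of the best expert.
Any bounded convex loss admits regret $O(\sqrt{T\ln N})$. A mixable loss admits regret $O(\ln N)$
for all $T$.

\citet{VT19} proved that the continuous ranked probability score (CRPS) is mixable. They cut the
domain into cells, applied a result of \citet{ABDK19} on sums of mixable losses, and refined the
partition. The argument works because inverse learning rates add up, and each cell contributes an
amount proportional to its size. \citet{KVB21} extended it to integral losses and, by means of
quantile functions, to transport costs on the line. They pointed out that the multidimensional
cost has no such representation. They could treat $\SW_2^2$ only for forecasts that are scaled and
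translated copies of each other, and they listed its mixability as unknown (their Table~1 and
Section~4.7.2). \citet{Paris21} studied aggregation by barycenters. For $W_2^2$ he obtained the
mixability inequality up to a multiplicative factor, assuming strongly convex transport potentials.
To our knowledge, no regret bound better than $O(\sqrt{T\ln N})$ has been given for general
multidimensional forecasts, and neither has any lower bound.

Related convexity estimates come from the stability theory of optimal transport
(\citealt{CDM24},~\citealt{Mer26},~\citealt{WW26}). The closest to ours is Lemma~6 of \citet{WW26},
a second-order bound for an averaged Moreau envelope. These papers concern the Euclidean quadratic
cost and do not study regret. In that special case the estimates of the last two offer another
route to exponential concavity. Our argument uses only the triangle inequality and the scaling of
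volume, so it covers every $p>1$ and non-Euclidean distances.

In this paper we answer the mixability question for both losses. In Section~\ref{sec-exp} we sum
over cells, as do \citet{VT19}, but ours are the cells of an optimal transport plan. Suppose that the domain is a
convex body of diameter $D$ in $\R^d$ and that the density of each outcome is at most $M$ times the
uniform density. We prove that the exponentially weighted mixture of the experts' forecasts has
regret at most
$$
\frac{d+p}{p-1}\,MD^p\ln N .
$$
No condition is imposed on the experts. A similar bound holds for the sliced loss. In
Section~\ref{sec-alg} we give an algorithm that does not need to know $M$ and that tolerates
outcomes which are only close to having a bounded density.

Our second result is that these bounds have the right order (Section~\ref{sec-low}). Let $d\ge2$,
and let each outcome lie within $W_1$-distance $\varepsilon$ of a density bounded by $M\ge2$. Then the
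minimax regret under $W_p^p$ has order
$$
\min\Bigl\{T,\ \sqrt{T\ln N},\ M\ln N+\sqrt{M\varepsilon T\ln N}\Bigr\}.
$$
We also find the rate for the sliced loss. In particular, with unrestricted outcomes neither loss
is mixable.

\section{Preliminaries}\label{sec-pre}

This section fixes the notation and collects the known facts that we use.

\subsection{Online learning}

Let $(X,\rho)$ be a compact metric space of diameter $D>0$. A forecast is any Borel probability
measure on $X$. The outcomes belong to a given set $\Omega$ of such measures, and
$\lambda(\mu,\nu)$ is a loss function. There are $N\ge2$ experts.

\medskip
\noindent{\bf Protocol 1}
{\small
\medskip\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item The experts announce forecasts $\mu_{1,t},\dots,\mu_{N,t}$.
\item The learner announces a forecast $\mu_t$.
\item Nature announces $\nu_t\in\Omega$. Expert $i$ loses $l_{i,t}=\lambda(\mu_{i,t},\nu_t)$ and
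the learner loses $h_t=\lambda(\mu_t,\nu_t)$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

Put $L^i_T=\sum_{t\le T}l_{i,t}$. The regret is $R_T=\sum_{t\le T}h_t-\min_iL^i_T$. The minimax
regret $\Reg(T,N)$ is the infimum, over the learner's strategies, of the supremum of $R_T$ over the
moves of the experts and of nature.

\subsection{Mixability and exponential concavity}

A loss is $\eta$-mixable if for all forecasts $\mu_1,\dots,\mu_N$ and every probability vector
$(q_1,\dots,q_N)$ there is a forecast $\mu$ such that
\begin{equation}\label{mix}
e^{-\eta\lambda(\mu,\nu)}\ge\sum_{i=1}^Nq_ie^{-\eta\lambda(\mu_i,\nu)}
\end{equation}
for all $\nu\in\Omega$. The aggregating algorithm of \citet{Vovk98} uses this forecast with $q_i$
proportional to $e^{-\eta L^i_{t-1}}$ and guarantees $R_T\le\frac{\ln N}{\eta}$.

The function $\lambda(\cdot,\nu)$ is $\eta$-exponentially concave ($\eta$-exp-concave) if
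(\ref{mix}) always holds for the mixture $\mu=\sum_iq_i\mu_i$. We will mostly work with the inverse
rate $\kappa=1/\eta$.

{\bf Integrals of losses.} The next lemma is the exp-concave form of the principle of \citet{VT19}
and \citet{KVB21}.

\begin{lemma}\label{lem-int}
Let $L(\mu)=\int L_\theta(\mu)\,d\theta$ be finite, where $L_\theta$ is
$1/\kappa_\theta$-exp-concave and $\kappa=\int\kappa_\theta\,d\theta<\infty$. Then $L$ is
$1/\kappa$-exp-concave.
\end{lemma}
{\it Proof.} Let $\mu=\sum_iq_i\mu_i$. Jensen's inequality for the probability measure
$\frac{\kappa_\theta}{\kappa}d\theta$ gives
$$
\sum_iq_ie^{(L(\mu)-L(\mu_i))/\kappa}\le
\int\sum_iq_ie^{(L_\theta(\mu)-L_\theta(\mu_i))/\kappa_\theta}\,
\frac{\kappa_\theta}{\kappa}\,d\theta\le1.\quad\mbox{QED}
$$

\subsection{Wasserstein losses}

On $(X,\rho)$ we define $W_p^p$ with the cost $\rho(x,y)^p$. Unless stated otherwise, $p>1$. For
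the sliced loss, $X$ is the Euclidean unit ball of $\R^d$, so that $D=2$, and
$$
\SW_p^p(\mu,\nu)=\int W_p^p(\mu_\theta,\nu_\theta)\,d\theta .
$$
Here $d\theta$ is the uniform probability measure on the unit sphere and $\mu_\theta$ is the image
of $\mu$ under $x\mapsto\langle\theta,x\rangle$.

Both losses are symmetric and take values in $[0,D^p]$. They are convex under mixtures, since
couplings can be mixed. Gluing two couplings along a common marginal shows that both satisfy
\begin{equation}\label{lip}
|\lambda(\mu,\nu)-\lambda(\mu,\nu')|\le pD^{p-1}W_1(\nu,\nu').
\end{equation}
We need Kantorovich duality (\citealt{Vil09}, Theorem~5.10) in the following form. If $\mu$ is
concentrated on a finite set $Y\subseteq X$, then there is a function $\psi:Y\to\R$ such that
\begin{equation}\label{dual}
W_p^p(\mu,\nu)=\int\psi\,d\mu+\int\min_{y\in Y}\bigl(\rho(x,y)^p-\psi(y)\bigr)\,d\nu(x).
\end{equation}

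\section{Exponential concavity of Wasserstein losses}\label{sec-exp}

\subsection{The transport cost}

Fix a reference probability measure $m$ on $X$. We say that it has the {\it contraction property
with exponent} $n\ge1$ if for every $y\in X$ and $0<\tau<1$ there is a Borel map $S:X\to X$ such
that
\begin{equation}\label{mcp}
\rho(Sx,y)=\tau\rho(x,y),\qquad\rho(x,Sx)=(1-\tau)\rho(x,y),\qquad m(S^{-1}A)\le\tau^{-n}m(A)
\end{equation}
for all $x$ and all Borel sets $A$.

The main example is a convex body in $\R^d$ with any norm and the uniform measure, where
$Sx=y+\tau(x-y)$ and $n=d$. For a convex body, $m$ will always denote the uniform measure.
Condition (\ref{mcp}) is a form of the measure contraction property of \citet{Ohta07}. It also holds
for the normalized volume of a closed connected $n$-dimensional Riemannian manifold of nonnegative
Ricci curvature, for example a sphere.

\begin{theorem}\label{thm-w}
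Let $m$ have the contraction property with exponent $n$, and let $\nu\le Mm$. Then
$W_p^p(\cdot,\nu)$ is $1/\kappa$-exp-concave, where
$$
\kappa=\frac{n+p}{p-1}\,MD^p .
$$
Hence, if all outcomes satisfy $\nu_t\le Mm$, the exponentially weighted mixture has
$R_T\le\kappa\ln N$.
\end{theorem}
{\it Proof.} We first treat forecasts on a finite grid and obtain a rate that is the same for all
grids. Then we refine the grid.

Let $\mu_1,\dots,\mu_N$ be concentrated on $Y=\{y_1,\dots,y_J\}$, and put $\mu=\sum_iq_i\mu_i$.
Write $L=W_p^p(\cdot,\nu)$ and take $\psi$ from (\ref{dual}). For $s>0$ define
$$
\varphi_s(x)=\min_j\bigl(s\rho(x,y_j)^p-\psi(y_j)\bigr),\qquad\Phi(s)=\int\varphi_s\,d\nu .
$$
Let the cell $C_j(s)$ consist of the points $x$ for which $j$ is the least minimizing index. Put
$c_s(x)=\rho(x,y_j)^p$ for $x\in C_j(s)$, and $E(s)=\int c_s\,d\nu$.

The function $s\mapsto\varphi_s(x)$ is concave, and $c_s(x)$ is a supergradient of it. Therefore
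$c_s(x)$ is nonincreasing in $s$, the function $\Phi$ is concave, and $E(s)$ is a supergradient of
$\Phi$ at $s$. The following lemma limits the speed at which $E$ can decrease.\footnote{Contracting
sets toward the atoms of a discrete measure is a known device in proofs of existence of optimal
maps; see \citet{CH15}.}

\begin{lemma}\label{lem-cell}
If $0<s<s'$, then $0\le E(s)-E(s')\le\kappa\ln(s'/s)$.
\end{lemma}
{\it Proof.} Define $\tau\in(0,1)$ by $s'=s\tau^{1-p}$. Fix $j$, and let $S$ be the map from
(\ref{mcp}) for $y_j$ and $\tau$. For all $x$ and $l$, the triangle inequality and the convexity of
$u\mapsto u^p$ give
$$
s\rho(x,y_l)^p\le s'\rho(Sx,y_l)^p+s(1-\tau)^{1-p}\rho(x,Sx)^p .
$$
The last term does not depend on $l$, and by (\ref{mcp}) equality holds for $l=j$. Thus, if $j$ is
the least minimizing index for $(x,s)$, it is also the least one for $(Sx,s')$. In other words, $S$
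maps $C_j(s)$ into $C_j(s')$. By (\ref{mcp}),
$$
\int_{C_j(s')}\rho(x,y_j)^p\,dm\ge\tau^n\int_{C_j(s)}\rho(Sx,y_j)^p\,dm
=\tau^{n+p}\int_{C_j(s)}\rho(x,y_j)^p\,dm .
$$
Since $1-\tau^{n+p}\le(n+p)\ln\frac1\tau=\frac{n+p}{p-1}\ln\frac{s'}{s}$, it follows that
\begin{equation}\label{onecell}
\int_{C_j(s)}c_s\,dm-\int_{C_j(s')}c_{s'}\,dm\le
\frac{n+p}{p-1}\,D^p\,m(C_j(s))\ln\frac{s'}{s}.
\end{equation}
As in the case of CRPS, each cell contributes in proportion to its measure, so the number of cells
disappears when we sum (\ref{onecell}) over $j$. Finally, $c_s-c_{s'}\ge0$ and $\nu\le Mm$, whence
$$
0\le E(s)-E(s')\le M\int(c_s-c_{s'})\,dm\le\kappa\ln\frac{s'}{s}.\quad\mbox{QED}
$$

We continue the proof of Theorem~\ref{thm-w}. By Lemma~\ref{lem-cell}, $E$ is continuous. Hence
$\Phi$ is differentiable and $\Phi'=E$. Let $\mu'$ be any probability measure on $Y$. Integrating
$\varphi_s(x)\le s\rho(x,y)^p-\psi(y)$ over an optimal coupling of $\nu$ and $\mu'$, we get
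\begin{equation}\label{weak}
\Phi(s)\le sL(\mu')-\int\psi\,d\mu' .
\end{equation}
For $\mu'=\mu$ this is an equality at $s=1$, by (\ref{dual}). Therefore $E(1)=\Phi'(1)=L(\mu)$.

By Lemma~\ref{lem-cell}, $E(u)\ge L(\mu)-\kappa\ln u$ for $u\ge1$, and the reverse inequality holds
for $u\le1$. Integration from $1$ to $s$ gives, for every $s>0$,
$$
\Phi(s)\ge sL(\mu)-\int\psi\,d\mu-\kappa(s\ln s-s+1).
$$
Together with (\ref{weak}) for $\mu'=\mu_i$, this yields
$$
\int\psi\,d(\mu_i-\mu)\le s\bigl(L(\mu_i)-L(\mu)\bigr)+\kappa(s\ln s-s+1).
$$
Choose $s=s_i=e^{-(L(\mu_i)-L(\mu))/\kappa}$. The right-hand side becomes $\kappa(1-s_i)$. The
left-hand sides have $q$-average zero, so $\sum_iq_is_i\le1$. This is (\ref{mix}) with
$\eta=1/\kappa$.

Now let $\mu_1,\dots,\mu_N$ be arbitrary. Replace them by their images under a Borel map that sends
each point to a nearest point of a finite $\delta$-net. This operation commutes with mixtures. By
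(\ref{lip}) and symmetry, it changes every loss by at most $pD^{p-1}\delta$. Since $\kappa$ does not
depend on the net, we obtain (\ref{mix}) as $\delta\to0$.~QED

\subsection{The sliced transport cost}

Let $M_\theta$ be the essential supremum of the density of $\nu_\theta$ with respect to the uniform
probability measure on $[-1,1]$, with $M_\theta=\infty$ if there is no density. Put
$K(\nu)=\int M_\theta\,d\theta$.

\begin{theorem}\label{thm-sw}
If $K(\nu)<\infty$, then $\SW_p^p(\cdot,\nu)$ is $1/\kappa$-exp-concave, where
$\kappa=2^p\,\frac{p+1}{p-1}K(\nu)$. Moreover, the following bounds hold for $\nu\le Mm$, with $C$
depending only on $d$.
\begin{itemize}
\item[(a)] If $d\ge3$, then $K(\nu)\le CM^{1/d}$.
\item[(b)] If $d=2$ and $0<\varepsilon\le\frac12$, then there is $\nu'$ on $X$ with
$W_1(\nu,\nu')\le2\varepsilon$ and $K(\nu')\le C\sqrt{M\ln(1/\varepsilon)}$.
\end{itemize}
\end{theorem}
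{\it Proof.} Projections commute with mixtures. By Theorem~\ref{thm-w} on $[-1,1]$, the function
$\mu\mapsto W_p^p(\mu_\theta,\nu_\theta)$ is exp-concave with inverse rate
$2^p\frac{p+1}{p-1}M_\theta$. Lemma~\ref{lem-int} gives the first assertion.

For the rest we use a Fourier argument of \citet{Fal80}. Let $\hat\nu$ be the characteristic
function of $\nu$. Fourier inversion on the line and Plancherel's theorem in $\R^d$ give
$$
M_\theta\le\int_0^\infty|\hat\nu(r\theta)|\,dr,\qquad
\int\!\!\int_0^\infty|\hat\nu(r\theta)|^2r^{d-1}\,dr\,d\theta\le C'M .
$$
We use $|\hat\nu|\le1$ for $r\le\Lambda$ and the Cauchy--Schwarz inequality for $r>\Lambda$:
$$
K(\nu)\le\Lambda+\Bigl(C'M\int_\Lambda^\infty r^{1-d}\,dr\Bigr)^{1/2}.
$$
For $d\ge3$ the choice $\Lambda=M^{1/d}$ proves (a).

For $d=2$, let $\nu'$ be the law of $(1-\varepsilon)V+\varepsilon U$, where $V\sim\nu$ and $U\sim m$
are independent. Then $W_1(\nu,\nu')\le2\varepsilon$, and
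$\hat\nu'(r\theta)=\hat\nu((1-\varepsilon)r\theta)\chi(\varepsilon r)$, where $|\chi|\le1$ and
$\int_0^\infty\chi(r)^2r\,dr<\infty$. The same argument with $\Lambda=1$ gives
$$
K(\nu')\le1+\Bigl(4C'M\int_\varepsilon^\infty\chi(r)^2\,\frac{dr}{r}\Bigr)^{1/2}.
$$
The last integral is at most $\ln(1/\varepsilon)+O(1)$, which proves (b).~QED

\medskip
For scaled and translated copies on the unit ball, \citet{KVB21} proved (\ref{mix}) for $\SW_2^2$
with $\eta=\frac18$ and asked about $\eta=\frac12$. This restricted question has a positive answer.
It follows from a standard minimax argument (cf.~\citealt{vE15}).

\begin{theorem}\label{thm-ls}
Let $V$ be a random vector, and let the forecasts $\mu_i$ on $X$ be the laws of $s_iV+u_i$, where
$s_i>0$ and $u_i\in\R^d$. For $\lambda=\SW_2^2$ and any weights $q_i$, some forecast satisfies
(\ref{mix}) with $\eta=d/2$ for all outcomes on $X$.
\end{theorem}
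{\it Proof.} Let $Q_\mu(\theta,\cdot)$ be the quantile function of $\mu_\theta$. In $L^2$ we have
$\|Q_\mu-Q_\nu\|^2=\SW_2^2(\mu,\nu)\le4/d$. Each point $\sum_ia_iQ_{\mu_i}$ of the convex hull
$\Gamma$ of the $Q_{\mu_i}$ corresponds to a forecast, namely the law of $\sum_ia_i(s_iV+u_i)$. So we
need $f\in\Gamma$ such that, for all $\nu$,
$$
G(f,\nu):=\ln\sum_iq_ie^{\eta(\|f-Q_\nu\|^2-\|Q_{\mu_i}-Q_\nu\|^2)}\le0 .
$$
The function $G$ is convex and continuous in $f$, and $\Gamma$ is compact. By the minimax theorem it
suffices to find, for each random outcome with finitely many values, a point $f\in\Gamma$ with
$\E G(f,\nu)\le0$.

Let $f$ be the projection of $\E Q_\nu$ onto $\Gamma$, and put $v_i=Q_{\mu_i}-f$. The $i$th exponent
equals $2\eta\langle Q_\nu-f,v_i\rangle-\eta\|v_i\|^2$. Its first term has nonpositive mean and lies
in an interval of length $4\eta\|v_i\|/\sqrt d$. By Hoeffding's lemma the $i$th exponential has mean
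at most $\exp((2\eta^2/d-\eta)\|v_i\|^2)=1$. Jensen's inequality completes the proof.~QED

\section{Aggregation with an unknown density bound}\label{sec-alg}

The bound $M$ is rarely known in advance. Also, an outcome recorded on a grid or given by a sample
has no density, although it may be close to a measure that has one. We handle both difficulties with
a variant of the AdaHedge learning rate of \citet{dR14}. Let $\lambda$ be either of the two losses,
and put $B=D^p$.

\medskip
\noindent{\bf Protocol 2}
{\small
\medskip\hrule\medskip
\noindent Set $\Delta_0=B\ln N$ and $L^i_0=0$ for all $i$.

\smallskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Set $\eta_t=(\ln N)/\Delta_{t-1}$ and
$w_{i,t}=e^{-\eta_tL^i_{t-1}}\big/\sum_je^{-\eta_tL^j_{t-1}}$.
\item Given the forecasts $\mu_{i,t}$, announce $\mu_t=\sum_iw_{i,t}\mu_{i,t}$.
\item Given $\nu_t$, evaluate $l_{i,t}$, $h_t$ and
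$g_t=-\frac1{\eta_t}\ln\sum_iw_{i,t}e^{-\eta_tl_{i,t}}$.
\item Set $\delta_t=\max\{0,h_t-g_t\}$ and $\Delta_t=\Delta_{t-1}+\delta_t$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

\begin{theorem}\label{thm-alg}
Protocol 2 always has $R_T\le6B\min\{T,\sqrt{T\ln N}\}$. Moreover, let $\kappa\ge B$, and let
$\nu'_1,\dots,\nu'_T$ be any probability measures for which $\lambda(\cdot,\nu'_t)$ is
$1/\kappa$-exp-concave. Then
\begin{equation}\label{adapt}
R_T\le9\kappa\ln N+13\Bigl(\kappa\,pD^{p-1}\ln N\sum_{t=1}^TW_1(\nu_t,\nu'_t)\Bigr)^{1/2}.
\end{equation}
\end{theorem}
{\it Proof.} The function $P_t(\eta)=-\frac1\eta\ln\bigl(\frac1N\sum_ie^{-\eta L^i_t}\bigr)$ is
nonincreasing in $\eta$, by the power mean inequality. The sequence $\eta_t$ is nonincreasing, and
$g_t=P_t(\eta_t)-P_{t-1}(\eta_t)$. Hence $\sum_tg_t\le P_T(\eta_T)\le\min_iL^i_T+\Delta_{T-1}$, and
so $R_T\le2\Delta_T$.

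Fix $t$, and let $\xi$ take the value $l_{i,t}-h_t$ with probability $w_{i,t}$. By convexity
$\E\xi\ge0$. Also $|\eta_t\xi|\le1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Therefore
\begin{equation}\label{gap}
h_t-g_t=\frac1{\eta_t}\ln\E e^{-\eta_t\xi}\le\eta_t\E\xi^2-\E\xi .
\end{equation}
In particular $\delta_t\le\eta_tB^2\le B\le2\Delta_{t-1}$, which implies
\begin{equation}\label{incr}
\Delta_t^2-\Delta_{t-1}^2\le4\delta_t\Delta_{t-1}=\frac{4\delta_t\ln N}{\eta_t}.
\end{equation}
Summing, we get $\Delta_T\le B\ln N+2B\sqrt{T\ln N}$. This proves the first assertion for
$T\ge\ln N$. For $T<\ln N$ it follows from $R_T\le BT$.

Next put $a_t=pD^{p-1}W_1(\nu_t,\nu'_t)$, and define $\xi'$ like $\xi$, with $\nu'_t$ in place of
$\nu_t$. By (\ref{lip}), $|\xi-\xi'|\le2a_t$. Exp-concavity gives $\E e^{-\xi'/\kappa}\le1$. Since
$e^{-z}\ge1-z+z^2/3$ for $|z|\le1$, we obtain $\E\xi'^2\le3\kappa\E\xi'$. Thus
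$$
\E\xi^2\le\E\xi'^2+4Ba_t\le3\kappa\E\xi+10\kappa a_t .
$$
If $\Delta_{t-1}\ge3\kappa\ln N$, then $3\kappa\eta_t\le1$, and (\ref{gap}) gives
$\delta_t\le10\eta_t\kappa a_t$. By (\ref{incr}), such a round increases $\Delta^2$ by at most
$40\kappa a_t\ln N$. The other rounds form an initial segment, at the end of which
$\Delta_t\le3\kappa\ln N+B$. Consequently
$$
\Delta_T\le3\kappa\ln N+B+\Bigl(40\kappa\ln N\sum_ta_t\Bigr)^{1/2}.
$$
Since $2B\le3\kappa\ln N$, the bound (\ref{adapt}) follows.~QED

\section{Lower bounds and minimax regret}\label{sec-low}

In this section $X$ is a convex body in Euclidean space $\R^d$, $d\ge2$. All constants, including
those implied by $\asymp$ and $\gtrsim$, depend only on $p$ and $X$. We put
$k=\lfloor\log_2N\rfloor$.

\subsection{Two equally good forecasts}

Regret is large when two forecasts are both nearly optimal on average but differ on individual
outcomes. This observation is classical (see \citealt{HKW98}). We need the following quantitative
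form of it.

\begin{lemma}\label{lem-low}
Let $\nu\in\Omega$ be a random outcome, let $A$ and $Z$ be bounded random variables on the same
probability space, and let $\mu^+,\mu^-$ be fixed forecasts. Suppose that
\begin{equation}\label{two}
\lambda(\mu^\pm,\nu)\le A\mp Z,\qquad
\E\lambda(\mu,\nu)\ge\E A-\gamma\ \mbox{ for every forecast }\mu .
\end{equation}
If $\sigma=\E|Z|>0$ and $0\le\gamma\le\sigma/5$, then
$$
\Reg(T,N)\ge\frac{\sigma}{34}\min\Bigl\{T,\ \sqrt{kT},\ \frac{k\sigma}{\gamma}\Bigr\}.
$$
\end{lemma}
{\it Proof.} Let $T'=\min\{T,\lfloor k\sigma^2/(24\gamma^2)\rfloor\}$, with $T'=T$ if $\gamma=0$. Put
$k'=\min\{k,T'\}$ and $\ell=\lfloor T'/k'\rfloor\ge T'/(2k')$. The game begins with $k'$ blocks of
$\ell$ rounds. In these rounds we use independent copies $(\nu_t,A_t,Z_t)$ of $(\nu,A,Z)$ and
independent fair signs $s_t$.

Label the experts by vectors $e\in\{-1,1\}^{k'}$ so that every vector occurs. In round $t$ of block
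$j$, an expert with label $e$ announces $\mu^+$ if $e_js_t=1$ and $\mu^-$ otherwise. After the last
block all experts predict the outcome exactly, so the regret does not decrease.

Within the blocks the learner's forecast is independent of the current outcome. Its expected loss
per round is therefore at least $\E A-\gamma$. The best expert loses at most
$\sum_tA_t-\sum_j|\sum_{t\in{\rm block}\,j}s_tZ_t|$. For each block, symmetry and Jensen's inequality
give
$$
\E\Bigl|\sum s_tZ_t\Bigr|=\E\Bigl|\sum s_t|Z_t|\Bigr|\ge\sigma\,\E\Bigl|\sum s_t\Bigr|
\ge\sigma\sqrt{\ell/3}.
$$
The last step uses H\"older's inequality and $\E(\sum s_t)^4\le3\ell^2$. Since
$T'/k'\le\sigma^2/(24\gamma^2)$, we obtain
$$
\E R_T\ge\sigma\sqrt{k'T'/6}-\gamma T'\ge\sigma\sqrt{k'T'/24}.
$$
If $T'=T$, then $\sqrt{k'T'}=\min\{T,\sqrt{kT}\}$. Otherwise $k'=k$ and
$T'\ge k\sigma^2/(48\gamma^2)$. The claim follows in both cases.~QED

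\medskip
{\bf Perturbing the outcome.} Suppose that $\nu$ is moved by at most $\zeta$ in $W_1$, and put
$a=pD^{p-1}\zeta$. By (\ref{lip}), condition (\ref{two}) remains true with $A+a$ and $\gamma+2a$ in
place of $A$ and $\gamma$.

{\bf The case $p=1$.} The assumption $p>1$ in Section~\ref{sec-exp} is necessary. For $p=1$, take
two distinct measures $\mu^\pm\in\Omega$ and let $\nu$ equal each of them with probability
$\frac12$. By the triangle inequality, (\ref{two}) holds with $A=|Z|=\lambda(\mu^+,\mu^-)/2$ and
$\gamma=0$.

\subsection{The transport cost}

Let $\Omega(M,\varepsilon)$ be the set of all $\nu$ such that $W_1(\nu,\nu')\le\varepsilon$ for some
probability measure $\nu'\le Mm$. For $\varepsilon=D$ this set contains every outcome.

\begin{theorem}\label{thm-minimax}
Let $\lambda=W_p^p$ and $\Omega=\Omega(M,\varepsilon)$, where $M\ge2$ and $\varepsilon\ge0$. For all
$T\ge1$ and $N\ge2$,
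$$
\Reg(T,N)\asymp\min\Bigl\{T,\ \sqrt{T\ln N},\ M\ln N+\sqrt{M\varepsilon T\ln N}\Bigr\}.
$$
In particular, $W_p^p$ is not mixable when all outcomes are allowed, and its best mixability rate
on $\Omega(M,0)$ has order $1/M$.
\end{theorem}
{\it Proof.} The upper bound follows from Theorems~\ref{thm-w} and~\ref{thm-alg}.

For the lower bound we construct three outcomes on hypersurfaces that satisfy (\ref{two}) with
$\gamma=0$, and then we thicken them. We start from the familiar example of two orthogonal pairs of
atoms, whose barycenter is not unique (see \citealt{CDM24}, Figure~1). That example is not enough
for us. All its barycenters have the same losses, and thickening atoms gives the wrong power of $M$.
Put $w_0=\frac12$ and $w_1=w_2=\frac14$.

\begin{lemma}\label{lem-three}
There are compactly supported probability measures $\nu_0,\nu_1,\nu_2,\mu^+,\mu^-$ on $\R^d$,
continuous functions $\phi_j$ on the supports of the $\nu_j$, and numbers $l_0$ and $l_1<l_2$ with
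the following properties.
\begin{itemize}
\item[(i)] Every ball of radius $r$ has $\nu_j$-measure at most $Cr^{d-1}$.
\item[(ii)] $\sum_jw_j|x_j-y|^p\ge\sum_j\phi_j(x_j)$ for all $y\in\R^d$ and
$x_j\in{\rm supp}\,\nu_j$.
\item[(iii)] $\sum_j\int\phi_j\,d\nu_j=\sum_jw_jl_j$.
\item[(iv)] The losses of $\mu^+$ on $\nu_0,\nu_1,\nu_2$ are at most $l_0,l_1,l_2$, respectively.
Those of $\mu^-$ are at most $l_0,l_2,l_1$.
\end{itemize}
\end{lemma}
{\it Proof.} It is enough to treat $d=2$. For $d>2$ we take the product of each measure with the
uniform measure on $[0,1]^{d-2}$ and let $\phi_j$ ignore the new coordinates. This preserves all four
properties.

{\it Step 1: the cost of three points.} Let $c(z)=|z|^p$ on $\R^2$. For $x=(x_0,x_1,x_2)$ put
$$
G(x)=\min_y\sum_jw_jc(x_j-y).
$$
The function $G$ is continuous, and the minimizer $y(x)$ is unique. At $x^*=((0,2),(2,0),(2,0))$ we
have $y(x^*)=(1,1)$ and $G(x^*)=2^{p/2}$. At all three points $x_j^*-y(x^*)=\pm(1,-1)$, the Hessian
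of $c$ is the positive definite matrix
$$
H=p\,2^{p/2-2}\begin{pmatrix}p&2-p\\2-p&p\end{pmatrix}.
$$
Apply the implicit function theorem to $\sum_jw_j\nabla c(x_j-y)=0$. It shows that $y$ and $G$ are
smooth near $x^*$, and that $\partial y/\partial x_l$ is $w_l$ times the identity at $x^*$. We also
have $\nabla_{x_j}G=w_j\nabla c(x_j-y(x))$. Therefore
\begin{equation}\label{mixed}
\frac{\partial^2G}{\partial x_j\,\partial x_l}(x^*)=-w_jw_lH\qquad(j\ne l).
\end{equation}

{\it Step 2: three curves.} Let $\varsigma=1$ if $p\le2$ and $\varsigma=-1$ if $p>2$. Define
$$
\xi_0(u)=(0,2+\varsigma u),\qquad\xi_1(u)=(2+u,f(u)),\qquad\xi_2(u)=(2+u,-f(u)),
$$
and $a(u)=y(\xi_0(u),\xi_1(u),\xi_2(u))$. Here $f$ is the solution of
\begin{equation}\label{ode}
f'=\frac{c_1(\xi_2-a)-c_1(\xi_1-a)}{c_2(\xi_1-a)+c_2(\xi_2-a)},\qquad f(0)=b>0,
\end{equation}
where $c_1,c_2$ are the partial derivatives of $c$. At $(u,f)=(0,0)$ the denominator equals
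$2c_2(1,-1)\ne0$. So the right-hand side is a smooth function of $(u,f)$ near $(0,0)$, and it
vanishes when $f=0$. By Gr\"onwall's inequality, for small $b$ the solution exists on $I=[-b,b]$ and
satisfies $0<f\le2b$ and $f'=O(b)$ there.

On $I^3$ define $F(u_0,u_1,u_2)=G(\xi_0(u_0),\xi_1(u_1),\xi_2(u_2))$, and write
$F_j=\partial F/\partial u_j$. Equation (\ref{ode}) says precisely that $F_1(u,u,u)=F_2(u,u,u)$.

For small $b$, we claim that $\partial F_j/\partial u_l\le0$ on $I^3$ whenever $j\ne l$. Indeed, by
(\ref{mixed}), as $b\to0$ these derivatives converge uniformly to positive multiples of $-p$ for the
pair $\{1,2\}$ and of $-|p-2|$ for the other two pairs. This proves the claim for $p\ne2$. For $p=2$,
the function $f$ is constant and $G$ is quadratic, so the derivatives are equal to their limits.

{\it Step 3: the potentials.} We use the usual construction for submodular costs
(\citealt{Car03}). Put
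$$
\phi_j(u)=\tfrac13F(0,0,0)+\int_0^uF_j(v,v,v)\,dv .
$$
Then $\phi_1=\phi_2$ and $\sum_j\phi_j(u)=F(u,u,u)$. Moreover,
\begin{equation}\label{sub}
F(u_0,u_1,u_2)\ge\sum_j\phi_j(u_j)\quad\mbox{on }I^3 .
\end{equation}
To see this, start at the diagonal point given by the median of $u_0,u_1,u_2$. First raise one
coordinate to the largest of the three values, and then lower another to the smallest. When
coordinate $j$ has value $v$, the derivative of $F-\sum_l\phi_l$ in that coordinate is
$F_j-F_j(v,v,v)$. During the first move the other coordinates are at most $v$, so this derivative is
nonnegative by Step~2. During the second move they are at least $v$, so it is nonpositive. Thus
$F-\sum_l\phi_l$ does not decrease along the path, and (\ref{sub}) follows.

{\it Step 4: the measures.} Let $U$ be uniform on $I$ and let $s$ be an independent fair sign. Let
$\nu_j$ be the law of $s\xi_j(U)$, and regard $\phi_j$ as a function on its support by setting
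$\phi_j(\pm\xi_j(u))=\phi_j(u)$. Property (i) holds because one coordinate of each curve has unit
speed.

For (ii) we must show that
$G(\pm\xi_0(u_0),\pm\xi_1(u_1),\pm\xi_2(u_2))\ge\sum_j\phi_j(u_j)$ for every choice of signs. By
central symmetry we may assume that the second sign is $+$. There are three cases.
\begin{itemize}
\item For $(+,+,+)$ this is (\ref{sub}).
\item For $(-,+,+)$, reflect in the horizontal axis and exchange the last two arguments of $G$. The
value becomes $F(u_0,u_2,u_1)$, and we apply (\ref{sub}) with $\phi_1=\phi_2$.
\item For $(\pm,+,-)$, let $b\to0$. The right-hand side tends uniformly to $2^{p/2}$, and the
left-hand side tends uniformly to $G((0,\pm2),(2,0),(-2,0))$. The function minimized in this last
expression is the average of the two functions $\frac12c(x_0-y)+\frac12c((\pm2,0)-y)$. Each has
minimum $2^{p/2}$, and their unique minimizers differ. Hence the limit of the left-hand side is
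strictly larger than $2^{p/2}$, and the inequality holds for small $b$.
\end{itemize}

Finally, let $\mu^+$ be the law of $sa(U)$, let $\mu^-$ be its reflection in the horizontal axis, and
put $l_j=\E c(\xi_j(U)-a(U))$. Both sides of (iii) equal $\E F(U,U,U)$. The coupling
$(sa(U),s\xi_j(U))$ proves (iv) for $\mu^+$. The reflection preserves $\nu_0$ and exchanges $\nu_1$
with $\nu_2$, which proves (iv) for $\mu^-$. For small $b$, both $f(u)$ and the second coordinate of
$a(u)$ are positive, so $l_1<l_2$.~QED

\medskip
We return to Theorem~\ref{thm-minimax}. Let $B_r$ be the ball of radius $r$ about the origin.
Suppose that the five measures are supported in $B_{r_0}$, and choose $r_1\ge r_0+2$ such that
$$
\frac14\Bigl(\frac{r_1-r_0}2\Bigr)^p\ge\sum_j\max|\phi_j| .
$$
Translating and dilating $X$ changes the losses and $\varepsilon$ only by constant factors. We may
therefore assume that $B_{r_1}\subseteq X$ and $m(B_{r_1})\le\frac12$. The uniform probability
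measure $\beta$ on $X\setminus B_{r_1}$ then satisfies $\beta\le2m$.

Extend each $\phi_j$ by zero to $X\setminus B_{r_1}$. Inequality (ii) remains true when some of the
$x_j$ lie in this set. This is clear if all three do. Otherwise two of the points are at distance at
least $r_1-r_0$, so one of them is at least half that far from $y$, and the choice of $r_1$ applies.

For $0<\alpha\le1$, let $\nu^\alpha=(1-\alpha)\beta+\alpha\nu_j$, where $j$ is drawn with probability
$w_j$. Given a forecast $\mu$, glue its optimal couplings with the three possible outcomes along the
marginal $\mu$ and integrate (ii). By (iii),
$$
\E\lambda(\mu,\nu^\alpha)\ge\alpha\sum_jw_jl_j .
$$
By (iv), the forecasts $(1-\alpha)\beta+\alpha\mu^\pm$ thus satisfy (\ref{two}) with $\gamma=0$. Here
$(A,Z)=(\alpha l_0,0)$ for $j=0$, and $(A,Z)=\frac\alpha2(l_1+l_2,\pm(l_2-l_1))$ for $j=1,2$. Hence
$\sigma=\alpha(l_2-l_1)/4$.

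By (i), the convolution of $\nu_j$ with the uniform measure on $B_r$, $r\le1$, has density at most
$C_1/r$ with respect to $m$, for some constant $C_1$. Let $\alpha\le\min\{1,2/C_1\}$, take
$r=C_1\alpha/M\le1$, and replace $\nu_j$ by this convolution in the definition of $\nu^\alpha$. The
convolution is supported in $B_{r_0+1}$, which carries no mass of $\beta$. So the new outcome
$\tilde\nu^\alpha$ satisfies
\begin{equation}\label{thick}
\tilde\nu^\alpha\le Mm,\qquad W_1(\nu^\alpha,\tilde\nu^\alpha)\le C_1\alpha^2/M .
\end{equation}

We apply Lemma~\ref{lem-low} twice. First take the outcome $\tilde\nu^{\alpha_0}\in\Omega(M,0)$,
where $\alpha_0$ is a small constant. By (\ref{thick}), condition (\ref{two}) holds with
$\gamma=2pD^{p-1}C_1\alpha_0^2/M$. If $\alpha_0$ is small enough, then $\gamma\le\sigma/5$ for every
$M\ge2$. We get
\begin{equation}\label{low1}
\Reg(T,N)\gtrsim\min\{T,\sqrt{kT},Mk\}.
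\end{equation}
Next, if $\varepsilon>0$, take $\nu^\alpha$ with $\alpha=\min\{\alpha_0,\sqrt{M\varepsilon/C_1}\}$.
By (\ref{thick}) it belongs to $\Omega(M,\varepsilon)$, and now $\gamma=0$. We get
\begin{equation}\label{low2}
\Reg(T,N)\gtrsim\min\{1,\sqrt{M\varepsilon}\}\cdot\min\{T,\sqrt{kT}\}.
\end{equation}
For $T\le k$ the required lower bound follows from (\ref{low1}). For $T>k$ it follows by adding
(\ref{low1}) and (\ref{low2}).

An $\eta$-mixable loss has $\Reg(T,2)\le\frac{\ln2}\eta$ for all $T$. Letting $T\to\infty$ and using
Theorem~\ref{thm-w}, we obtain the assertions about mixability.~QED

\subsection{The sliced transport cost}

\begin{theorem}\label{thm-sminimax}
Let $\lambda=\SW_p^p$ on the unit ball of $\R^d$, $d\ge2$. There is a constant $M_0$ such that the
following statements hold for all $T\ge1$ and $N\ge2$.
\begin{itemize}
\item[(a)] If $\Omega=\{\nu:K(\nu)\le K\}$ with $M_0\le K\le\infty$, then
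$$
\Reg(T,N)\asymp\min\{T,\sqrt{T\ln N},K\ln N\}.
$$
In particular, $\SW_p^p$ is not mixable when all outcomes are allowed.
\item[(b)] If $\Omega=\Omega(M,0)$ with $M\ge M_0$, and $d\ge3$, then
$$
\Reg(T,N)\asymp\min\{T,\sqrt{T\ln N},M^{1/d}\ln N\}.
$$
For $d=2$ the same lower bound holds, and the upper bound holds with an additional factor
$\sqrt{\ln(2T)}$.
\end{itemize}
\end{theorem}
{\it Proof.} The upper bounds follow from Theorems~\ref{thm-sw} and~\ref{thm-alg}. For $d=2$ in (b)
we take $\varepsilon=1/(2T)$ in Theorem~\ref{thm-sw}.

For the lower bounds, let $\nu^z$ be the uniform measure on $\{z,-z\}$, and put
$$
V(y,z)=\int\bigl||\langle\theta,y\rangle|-|\langle\theta,z\rangle|\bigr|^p\,d\theta .
$$
Since the absolute value is $1$-Lipschitz, $\lambda(\mu,\nu^z)\ge\int V(y,z)\,d\mu(y)$ for every
$\mu$. Matching projections of the same sign shows that $\lambda(\nu^y,\nu^z)=V(y,z)$.

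Let $z$ be uniform on the sphere of radius $\frac12$. Then $\E V(y,z)=v(|y|)$ for a continuous
function $v$ on $[0,1]$. Its right derivative at zero is
$-p\,\E\int|\theta_1||\langle\theta,z\rangle|^{p-1}d\theta<0$, so $v$ attains its minimum at some
$u>0$. Let $e_1,e_2$ be the first two coordinate vectors, and set $\mu^+=\nu^{ue_1}$,
$\mu^-=\nu^{ue_2}$,
$$
A=\frac{V(ue_2,z)+V(ue_1,z)}2,\qquad Z=\frac{V(ue_2,z)-V(ue_1,z)}2 .
$$
Since $\E A=v(u)=\min v$, condition (\ref{two}) holds for the outcome $\nu^z$ with $\gamma=0$.

We check that $\sigma>0$. Write $a=|\theta_1|$ and $b=|\theta_2|$. These variables are exchangeable,
so at $z=e_1/2$ we have
$$
4Z=\int\Bigl(\bigl|ua-\tfrac b2\bigr|^p+\bigl|ub-\tfrac a2\bigr|^p
-\bigl|ua-\tfrac a2\bigr|^p-\bigl|ub-\tfrac b2\bigr|^p\Bigr)d\theta .
$$
The first two arguments have the same sum as the last two. The first two differ by
$(u+\frac12)|a-b|$, while the last two differ by $|u-\frac12||a-b|$. By strict convexity the
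integrand is positive whenever $a\ne b$. Since $Z$ is continuous in $z$, it follows that
$\sigma=\E|Z|>0$. Lemma~\ref{lem-low} now proves (a) for $K=\infty$.

Finally, convolve $\nu^z$ with the uniform measure on $B_r$, where $r\le\frac12$. The resulting
outcome $\tilde\nu$ satisfies $\tilde\nu\le r^{-d}m$ and $K(\tilde\nu)\le C_2/r$ for a constant
$C_2$. Condition (\ref{two}) holds for it with $\gamma=p2^pr$. Take $r=C_2/K$ for (a) and
$r=M^{-1/d}$ for (b). If $M_0$ is large enough, then $r\le\frac12$ and $\gamma\le\sigma/5$, and
Lemma~\ref{lem-low} gives both lower bounds.~QED

\section{Conclusion}

We have shown that in dimension at least two the Wasserstein and sliced Wasserstein losses are not
mixable, and that for $p>1$ a bound on the density of the outcomes restores time-independent regret.
The extension to the sliced loss rests on the principle that \citet{VT19} used for CRPS: inverse learning rates
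add. For the transport cost, as for CRPS, a cell contributes in proportion to its size. Here the cells are those of an optimal
transport plan.

The optimal order of regret is attained by ordinary mixtures of the experts' forecasts. The learner
only evaluates $N+1$ losses per round and never has to compute a Wasserstein barycenter. A density
bound $M$ costs a factor of order $M$ for the transport loss, and of order $M^{1/d}$ for the sliced
loss when $d\ge3$.

Two points remain unresolved. For the sliced loss in the plane, the bounds in terms of $M$ differ by
the factor $\sqrt{\ln(2T)}$, although the bounds in terms of $K(\nu)$ match. We have also not
determined how the constants in the minimax rates depend on $d$ and $p$.

\begin{thebibliography}{99}

\bibitem[Adamskiy et~al.(2019)]{ABDK19}
D.~Adamskiy, A.~Bellotti, R.~Dzhamtyrova and Y.~Kalnishkan.
Aggregating algorithm for prediction of packs. {\it Machine Learning}, 108, 2019. arXiv:1710.08114.

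\bibitem[Carlier(2003)]{Car03}
G.~Carlier. On a class of multidimensional optimal transportation problems.
{\it Journal of Convex Analysis}, 10, 2003.

\bibitem[Carlier et~al.(2024)]{CDM24}
G.~Carlier, A.~Delalande and Q.~M\'erigot. Quantitative stability of barycenters in the Wasserstein
space. {\it Probability Theory and Related Fields}, 188, 2024. arXiv:2209.10217.

\bibitem[Cavalletti and Huesmann(2015)]{CH15}
F.~Cavalletti and M.~Huesmann. Existence and uniqueness of optimal transport maps.
{\it Annales de l'Institut Henri Poincar\'e C}, 32, 2015.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06}
N.~Cesa-Bianchi and G.~Lugosi. {\it Prediction, Learning, and Games}. Cambridge University Press,
2006.

\bibitem[de~Rooij et~al.(2014)]{dR14}
S.~de~Rooij, T.~van~Erven, P.~Gr\"unwald and W.~Koolen. Follow the leader if you can, hedge if you
must. {\it Journal of Machine Learning Research}, 15, 2014.

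\bibitem[Falconer(1980)]{Fal80}
K.~Falconer. Continuity properties of $k$-plane integrals and Besicovitch sets.
{\it Mathematical Proceedings of the Cambridge Philosophical Society}, 87, 1980.

\bibitem[Haussler et~al.(1998)]{HKW98}
D.~Haussler, J.~Kivinen and M.~Warmuth. Sequential prediction of individual sequences under general
loss functions. {\it IEEE Transactions on Information Theory}, 44, 1998.

\bibitem[Korotin et~al.(2021)]{KVB21}
A.~Korotin, V.~V'yugin and E.~Burnaev. Mixability of integral losses: a key to efficient online
aggregation of functional and probabilistic forecasts. {\it Pattern Recognition}, 120, 2021.
arXiv:1912.07048.

\bibitem[M\'erigot(2026)]{Mer26}
Q.~M\'erigot. Sharp stability of Brenier maps via quantitative regularity of potentials.
Preprint hal-05616391, 2026.

\bibitem[Ohta(2007)]{Ohta07}
S.~Ohta. On the measure contraction property of metric measure spaces.
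{\it Commentarii Mathematici Helvetici}, 82, 2007.

\bibitem[Paris(2021)]{Paris21}
Q.~Paris. Online learning with exponential weights in metric spaces. arXiv:2103.14389, 2021.

\bibitem[van~Erven et~al.(2015)]{vE15}
T.~van~Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid and R.~Williamson. Fast rates in statistical and
online learning. {\it Journal of Machine Learning Research}, 16, 2015.

\bibitem[Villani(2009)]{Vil09}
C.~Villani. {\it Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Vovk(1998)]{Vovk98}
V.~Vovk. A game of prediction with expert advice. {\it Journal of Computer and System Sciences},
56, 1998.

\bibitem[V'yugin and Trunov(2019)]{VT19}
V.~V'yugin and V.~Trunov. Online learning with continuous ranked probability score.
arXiv:1902.10173, 2019.

\bibitem[Wang and Wang(2026)]{WW26}
S.~Wang and X.~Wang. Quantitative stability of optimal transport via regularization.
arXiv:2610.09640, 2026.

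\end{thebibliography}

\end{document}
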